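# A short proof of the risk bounds for regularized minmax MOM estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chinot, Lecué and Lerasle obtained estimation and excess risk bounds for minmax median-of-means (MOM) estimators with a convex Lipschitz loss and a norm penalty, allowing heavy tails and outliers. We give a short proof of their theorem, with the same tuning parameter and the same bounds. The estimator is compared with a near-minimizer of the penalized risk rather than with the oracle, so that one localization and a one-sided deviation bound suffice. That bound follows from an elementary inequality on positive parts, which replaces all smoothing, symmetrization and contraction at the level of blocks.

## 1. Introduction

Penalized empirical risk minimization can fail when the design has heavy tails or a few observations are corrupted. One remedy is to compare predictors through medians of block means. This leads to the tournaments of Lugosi and Mendelson (2019a) and to the minmax MOM estimators of Lecué and Lerasle (2020). For convex Lipschitz losses, the latter were analysed without a penalty by Chinot, Lecué and Lerasle (2020a). The same authors treated an arbitrary norm penalty in Chinot, Lecué and Lerasle (2020b), cited below as [CLL]. This note reproves the main result of that paper, [CLL, Theorem 2].

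The existing proofs compare the estimator with the oracle $f^*$. Because of the penalty, $f^*$ can lose a comparison by a margin of the order of the final rate. One therefore bounds this margin on a first neighborhood of $f^*$, and then locates the estimator in a second, larger one. Two scales appear in [CLL], in the short analysis of the quadratic loss by Lugosi and Mendelson (2017), and in the homogeneity lemma of Lerasle (2019).

We compare the estimator with a near-minimizer of the *penalized* risk. Such a function loses only by about the stochastic error, so one scale is enough. This reference point is classical for penalized empirical risk minimizers, see for instance Koltchinskii (2009). We keep the localization by convexity used by van de Geer (2007) and in [CLL], and the subgradient computation of Lecué and Mendelson (2018).

The stochastic task is to bound the number of inaccurate blocks, uniformly over a class. In [CLL] the count is smoothed, and symmetrization and contraction are applied first to blocks and then to observations. It is known from mean estimation that smoothing can be avoided by applying the bounded differences inequality to the count itself. See Lugosi and Mendelson (2019b) and, for semidefinite relaxations of the count, Hopkins (2020) and Cherapanamjeri, Flammarion and Bartlett (2019).

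We borrow this idea and also remove the symmetrization and contraction over blocks, by means of Lemma 2. This lemma is a one-sided relative of an inequality of Giné and Zinn (1984). Like the contraction principle, it is proved one coordinate at a time, but it needs no random signs. We do not know a reference for it.

Section 2 fixes the notation, Section 3 states the theorem and Section 4 concludes. The whole proof is in Section 5. Section 6, which the proof does not use, justifies our reading of two points in the statement of [CLL].

## 2. Background and notation

Let $Z=(X,Y)$ have law $P$ and let $\mu$ be the law of $X$. Let $F\subset E\subset L_2(\mu)$, where $E$ is a linear space with a norm $\|\cdot\|$. Given a loss $\ell$, write $\ell_f(x,y)=\ell(f(x),y)$. The oracle $f^*$ minimizes the risk over $F$, so the excess loss $\mathcal L_f=\ell_f-\ell_{f^*}$ satisfies $P\mathcal L_f\ge0$ for all $f\in F$.

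We write $x_+=\max(x,0)$ and $x_-=\max(-x,0)$. The $\sigma_i$ are independent uniform signs, independent of the data. We adopt the usual measurability convention that suprema of random quantities can be computed over a fixed countable set of indices.

Three textbook inequalities are used, once each (Boucheron, Lugosi and Massart, 2013, Section 11.3 and Theorem 6.2).

* **Symmetrization.** If the $Z_i$ are independent and the $\varphi_f(Z_i)$ are integrable, then
$$\mathbb E\sup_f\sum_i\big(\mathbb E\varphi_f(Z_i)-\varphi_f(Z_i)\big)\le2\,\mathbb E\sup_f\sum_i\sigma_i\varphi_f(Z_i).$$
* **Contraction.** If real functions $a_i,b_i$ satisfy $|a_i(f)-a_i(h)|\le L|b_i(f)-b_i(h)|$ for all $i,f,h$, then
$$\mathbb E\sup_f\sum_i\sigma_ia_i(f)\le L\,\mathbb E\sup_f\sum_i\sigma_ib_i(f).$$
* **Bounded differences.** Let $W$ be a function of $m$ independent variables that changes by at most $1$ when one variable is changed. Then $\mathbb P(W\ge\mathbb EW+t)\le e^{-2t^2/m}$ for all $t>0$.

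## 3. Minmax MOM estimators

### 3.1 Definition

The data are $Z_i=(X_i,Y_i)$, $1\le i\le N$. Split the indices into blocks $B_1,\dots,B_K$ of size $N/K$, and let $P_{B_k}$ be the empirical mean over $B_k$. For $\lambda>0$ and $f,h\in F$, set
$$T_k(f,h)=P_{B_k}(\ell_f-\ell_h)+\lambda(\|f\|-\|h\|),\qquad T(f,h)=\operatorname{Med}\big(T_1(f,h),\dots,T_K(f,h)\big).$$
A minmax MOM estimator is any
$$\hat f\in\operatorname*{argmin}_{f\in F}\ \sup_{h\in F}T(f,h).$$
"For most $k$" will mean for strictly more than $K/2$ indices. An upper or lower bound on $T_k(f,h)$ that holds for most $k$ also holds for $T(f,h)$, whichever median is chosen.

### 3.2 Assumptions and main result

**Assumption 1.** $F$ is a convex set. For every $(x,y)$, the map $\ell(\cdot,y)$ is convex and $L$-Lipschitz on $\{f(x):f\in F\}$.

The indices are partitioned into a set $\mathcal I$ of inliers and a set $\mathcal O$ of outliers. The outliers are arbitrary.

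**Assumption 2.** The $Z_i$, $i\in\mathcal I$, are independent. Their laws $P_i$ satisfy $P_i(f-f^*)^2=P(f-f^*)^2$ and $P_i\mathcal L_f=P\mathcal L_f$ for all $f\in F$.

Fix $A,\gamma>0$. For $\rho,r>0$ and $J\subset\mathcal I$, let
$$D(\rho,r)=\{f\in F:\|f-f^*\|\le\rho,\ \|f-f^*\|_{L_2}\le r\},$$
$$R_J(\rho,r)=\mathbb E\sup_{f\in D(\rho,r)}\Big|\sum_{i\in J}\sigma_i(f-f^*)(X_i)\Big|.$$
The fixed point $r_0(\rho)$ is the infimum of the $r>0$ such that
$$R_J(\rho,r)\le\gamma r^2|J|\quad\text{for all }J\subset\mathcal I\text{ with }|J|\ge N/2.\tag{1}$$
The function $R_J$ is non-decreasing in both arguments. Convexity of $F$ gives $R_J(t\rho,tr)\le tR_J(\rho,r)$ for $t\ge1$. Hence (1) holds for every positive $r\ge r_0(\rho)$, and $r_0(2\rho)\le2r_0(\rho)$.

The **complexity function** $r_2$ is $r_0$, or any non-decreasing upper bound on $r_0$ that also satisfies
$$r_2(2\rho)\le2r_2(\rho).\tag{2}$$
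The rate, denoted by $C_{K,r}(\rho,A)$ in [CLL], is
$$C(\rho)=\max\Big(r_2^2(\rho),\ 96(34AL)^2\frac KN\Big).$$

**Definition 1** (Lecué and Mendelson, 2018). Let $\Gamma(\rho)$ be the set of all subgradients of $\|\cdot\|$ at points $v\in E$ with $\|v-f^*\|\le\rho/20$. The radius $\rho$ solves the **sparsity equation** if
$$\sup_{z^*\in\Gamma(\rho)}z^*(h-f^*)\ge4\rho/5$$
for every $h\in F$ with $\|h-f^*\|=\rho$ and $\|h-f^*\|_{L_2}^2\le C(\rho)$.

**Assumption 3.** The radius $\rho^*>0$ solves the sparsity equation. Moreover, the local Bernstein inequality $\|f-f^*\|_{L_2}^2\le AP\mathcal L_f$ holds for all $f\in F$ with $\|f-f^*\|_{L_2}^2=C(2\rho^*)$ and $\|f-f^*\|\le2\rho^*$.

**Theorem 1.** *Suppose that Assumptions 1–3 hold with $\gamma\le1/(680AL)$, and that $K\ge7|\mathcal O|/3$. Set*
$$\lambda=\frac5{17A}\,\frac{C(2\rho^*)}{\rho^*}.$$
*With probability at least $1-e^{-K/392}$, every minmax MOM estimator satisfies*
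$$\|\hat f-f^*\|\le2\rho^*,\qquad\|\hat f-f^*\|_{L_2}^2\le C(2\rho^*),\qquad P\mathcal L_{\hat f}\le\frac{C(2\rho^*)}A.$$

The rate, the value of $\lambda$, the number of outliers and the three bounds are those of [CLL, Theorem 2]. The probability obtained there is $1-2e^{-K/504}$.

**Remark 1.** On two points we follow the proof in [CLL] rather than the printed statement. Section 6 shows that the literal statement is false on both.

(a) That proof sets $\gamma=1/(6528AL)$, a value covered by Theorem 1. The printed statement omits the factor $A$.

(b) That proof passes from the sparsity equation at $\rho^*$ to the sparsity equation at $2\rho^*$. This step is valid under (2), hence for the fixed point itself, but not for an arbitrary upper bound $r_2$. If one assumes the sparsity equation at $2\rho^*$ directly, our proof does not need (2) either.

**Remark 2.** Since it works at two scales, the proof in [CLL] also invokes the Bernstein inequality on the sphere of squared radius $C(\rho^*)$. We use it only on the sphere where it is assumed.

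## 4. Conclusion

Theorem 1 rests on two facts. The penalized risk is large on the boundary of a single neighborhood of the oracle. Inside that neighborhood, the expected number of inaccurate blocks is controlled by the ordinary empirical process and a variance term. Once the comparisons are centered at a near-minimizer of the penalized risk, convexity turns these facts into the three bounds.

## 5. Proof of Theorem 1

Set
$$r^2=C(2\rho^*),\qquad u=\frac{r^2}{34A},\qquad D=D(2\rho^*,r),\qquad\Phi(f)=P\mathcal L_f+\lambda(\|f\|-\|f^*\|).$$
Since $\lambda\rho^*=10u$, the triangle inequality gives
$$\Phi(f)\ge P\mathcal L_f-20u\qquad\text{for }f\in D.\tag{3}$$
Thus $\Phi$ is bounded below on $D$. As $\Phi(f^*)=0$, we can fix a deterministic $g\in D$ with
$$\Phi(g)\le\min\big(0,\ \inf\nolimits_D\Phi+u\big).$$
Let $G_k(f)=(P-P_{B_k})(\ell_f-\ell_g)$, so that $T_k(f,g)=\Phi(f)-\Phi(g)-G_k(f)$. Define
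$$\Omega=\{\text{for every }f\in D,\ \ G_k(f)\le6u\text{ for most }k\}.$$
The theorem follows from Propositions 1 and 2 below.

### 5.1 Deterministic argument

**Lemma 1.** *Let $f\in D$. If $\|f-f^*\|_{L_2}=r$ or $\|f-f^*\|=2\rho^*$, then $\Phi(f)\ge14u$.*

*Proof.* In the first case, the Bernstein inequality gives $P\mathcal L_f\ge34u$, and (3) concludes.

In the second case, the midpoint $h=(f+f^*)/2$ satisfies $\|h-f^*\|=\rho^*$ and, by (2), $\|h-f^*\|_{L_2}^2\le r^2/4\le C(\rho^*)$. Let $z^*$ be a subgradient at a point $v$ with $\|v-f^*\|\le\rho^*/20$. Its dual norm is at most $1$, so
$$\|f\|\ge\|v\|+z^*(f-v)\ge\|f^*\|+2z^*(h-f^*)-\rho^*/10.$$
Taking the supremum over $z^*\in\Gamma(\rho^*)$ gives $\|f\|-\|f^*\|\ge3\rho^*/2$. Hence $\Phi(f)\ge15u$. ∎

For the variant in Remark 1(b), apply the sparsity equation at $2\rho^*$ to $f$ itself. The same computation gives $\|f\|-\|f^*\|\ge8\rho^*/5-\rho^*/5$, hence $\Phi(f)\ge14u$.

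**Proposition 1.** *On $\Omega$, we have $\hat f\in D$ and $P\mathcal L_{\hat f}\le33u\le r^2/A$.*

*Proof.* If $f\in D$, then by the choice of $g$,
$$T_k(f,g)\ge\Phi(f)-\Phi(g)-6u\ge-7u\qquad\text{for most }k.\tag{4}$$

If $f\in F\setminus D$, let $f_0=g+t(f-g)$, with $0\le t<1$, be the last point of the segment from $g$ to $f$ that lies in $D$. One of the two constraints defining $D$ is an equality at $f_0$, so Lemma 1 gives $\Phi(f_0)-\Phi(g)\ge14u$. In particular $t>0$. The function $T_k(\cdot,g)$ is convex and vanishes at $g$. Applying (4) to $f_0$ therefore yields
$$T_k(f,g)\ge T_k(f_0,g)/t\ge8u\qquad\text{for most }k.\tag{5}$$

Since $T_k(g,f)=-T_k(f,g)$, (4) and (5) show that $T(g,f)\le7u$ for all $f\in F$. By definition of $\hat f$,
$$T(\hat f,g)\le\sup_{f\in F}T(\hat f,f)\le\sup_{f\in F}T(g,f)\le7u.$$
By (5), this forces $\hat f\in D$. Then (4) gives $\Phi(\hat f)\le T(\hat f,g)+\Phi(g)+6u\le13u$, and (3) gives $P\mathcal L_{\hat f}\le33u$. ∎

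### 5.2 Probability of the event $\Omega$

**Lemma 2.** *Let $H_1,\dots,H_m$ be independent integrable processes on a countable index set. If $\mathbb EH_k(f)_-\le b$ for all $k$ and $f$, then*
$$\mathbb E\sup_f\sum_{k=1}^mH_k(f)_+\le\mathbb E\sup_f\sum_{k=1}^mH_k(f)+mb.$$

*Proof.* By monotone convergence, we may assume that the index set is finite. We remove the positive parts one at a time. Fix $k$, put
$$a(f)=\sum_{j<k}H_j(f)+\sum_{j>k}H_j(f)_+,$$
and let $\tau$ be the first maximizer of $a$ in a fixed ordering. Since $a(\tau)\le a(\tau)+H_k(\tau)+H_k(\tau)_-$,
$$\max_f\big(a(f)+H_k(f)_+\big)=\max\Big\{a(\tau),\ \max_f\big(a(f)+H_k(f)\big)\Big\}\le\max_f\big(a(f)+H_k(f)\big)+H_k(\tau)_-.$$
The index $\tau$ is independent of $H_k$, so $\mathbb EH_k(\tau)_-\le b$. Take expectations and chain these inequalities for $k=1,\dots,m$. ∎

**Proposition 2.** *$\Omega$ holds with probability at least $1-e^{-K/392}$.*

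*Proof.* Let $\mathcal K=\{k:B_k\subset\mathcal I\}$ and $J=\bigcup_{k\in\mathcal K}B_k$. Then $|\mathcal K|\ge K-|\mathcal O|\ge4K/7$, so $|J|\ge N/2$. Put
$$W=\sup_{f\in D}\#\{k\in\mathcal K:G_k(f)>6u\}.$$
As $4/7-1/14=1/2$, the event $\Omega$ holds whenever $W<K/14$.

By Assumption 2, the processes $G_k$, $k\in\mathcal K$, are independent and centered. For $f\in D$ and $i\in\mathcal I$, both $f$ and $g$ lie within distance $r$ of $f^*$ in $L_2(P_i)$. Hence $P_i(\ell_f-\ell_g)^2\le4L^2r^2$ and, for $k\in\mathcal K$,
$$\mathbb EG_k(f)_-=\tfrac12\mathbb E|G_k(f)|\le\tfrac12\sqrt{\operatorname{Var}G_k(f)}\le Lr\sqrt{K/N}\le\frac u{\sqrt{96}}\le\frac u9,$$
where we used $r^2\ge96(34AL)^2K/N$.

In $\ell_f-\ell_g=\mathcal L_f-\mathcal L_g$, the second term does not depend on $f$, and its contribution to $G_k$ has mean zero. Symmetrization, contraction (given the data) and (1) therefore yield
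$$\mathbb E\sup_{f\in D}\sum_{k\in\mathcal K}G_k(f)=\frac KN\,\mathbb E\sup_{f\in D}\sum_{i\in J}\big(P\mathcal L_f-\mathcal L_f(Z_i)\big)\le\frac{2LK}NR_J(2\rho^*,r)\le2L\gamma r^2K\le\frac{uK}{10}.$$

Since $\mathbf 1\{x>6u\}\le x_+/(6u)$, Lemma 2 gives
$$\mathbb EW\le\frac K6\Big(\frac1{10}+\frac19\Big)\le\frac K{28}.$$
Changing the data in one block changes $W$ by at most $1$. By the bounded differences inequality,
$$\mathbb P(W\ge K/14)\le\exp\big(-2K/28^2\big)=e^{-K/392}.\qquad∎$$

## 6. Two examples for Remark 1

In both examples the data are i.i.d., $X$ is uniform on $\{1,\dots,d\}$, $F=E=L_2(\mu)$, $\|\cdot\|=\|\cdot\|_{L_2}$ and $\ell(t,y)=|t-y|$. Thus $L=1$. The Cauchy–Schwarz inequality gives $R_J(\rho,r)\le r\sqrt{d|J|}$, so $r_0\le\gamma^{-1}\sqrt{2d/N}$.

**(a) The factor $A$ in $\gamma$ is needed.** Take $\gamma=1/6528$, $K=N$ and $r_2\equiv\gamma^{-1}\sqrt{2d/N}$. Let $Y=M\xi$, where $\xi$ is uniform on $[-1,1]$ and independent of $X$. Then $f^*=0$, so every radius solves the sparsity equation.

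For $A$ large enough in terms of $d$, we have $C\equiv r^2$ with $r=34\sqrt{96}\,A$. Take $\rho^*=r/3$. The Bernstein condition is then vacuous, and $\lambda=30\sqrt{96}$.

Let $\delta=\lambda\sqrt{N/d}$. For large $d$, with probability at least $1/2$, the $X_i$ are distinct and $\min_i|\xi_i|>3\delta$. On this event, let $f_1$ equal $Y_i$ at each $X_i$ and vanish elsewhere. Then $\sup_hT(f_1,h)\le M\delta$. Every $f$ with $\|f\|\le r$ is bounded by $r\sqrt d$, and so satisfies $T(f,f_1)\ge2M\delta-r\sqrt d$. For large $M$, no such $f$ is a minmax MOM estimator. The $L_2$ bound thus fails with probability at least $1/2$, however large $K$ is.

**(b) Arbitrary upper bounds $r_2$ cannot be allowed.** Take $d=1$, $Y\equiv3$ and $A=\rho^*=1$, so that $F=\mathbb R$ and $f^*=3$. Let $r_2(\rho)=1/2$ for $\rho<2$ and $r_2(\rho)=3$ otherwise. For large $N/K$, we have $r_2\ge r_0$, $C(1)=1/4$ and $C(2)=9$.

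Both parts of Assumption 3 hold vacuously. However, $\hat f$ minimizes $|f-3|+\lambda|f|$ with $\lambda=45/17>1$. Hence $\hat f=0$ and $\|\hat f-f^*\|=3>2\rho^*$.

## References

S. Boucheron, G. Lugosi and P. Massart (2013). *Concentration Inequalities: A Nonasymptotic Theory of Independence*. Oxford University Press.

Y. Cherapanamjeri, N. Flammarion and P. L. Bartlett (2019). Fast mean estimation with sub-Gaussian rates. *Conference on Learning Theory*. arXiv:1902.01998.

G. Chinot, G. Lecué and M. Lerasle (2020a). Robust statistical learning with Lipschitz and convex loss functions. *Probability Theory and Related Fields* 176. arXiv:1810.01090.

[CLL] G. Chinot, G. Lecué and M. Lerasle (2020b). Robust high dimensional learning for Lipschitz and convex losses. *Journal of Machine Learning Research* 21. arXiv:1905.04281.

E. Giné and J. Zinn (1984). Some limit theorems for empirical processes. *Annals of Probability* 12.

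S. B. Hopkins (2020). Mean estimation with sub-Gaussian rates in polynomial time. *Annals of Statistics* 48.

V. Koltchinskii (2009). Sparsity in penalized empirical risk minimization. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques* 45.

G. Lecué and M. Lerasle (2020). Robust machine learning by median-of-means: theory and practice. *Annals of Statistics* 48. arXiv:1711.10306.

G. Lecué and S. Mendelson (2018). Regularization and the small-ball method I: sparse recovery. *Annals of Statistics* 46.

M. Lerasle (2019). Lecture notes: Selected topics on robust statistical learning theory. arXiv:1908.10761.

G. Lugosi and S. Mendelson (2017). A remark on "Robust machine learning by median-of-means". arXiv:1712.06788.

G. Lugosi and S. Mendelson (2019a). Regularization, sparse recovery, and median-of-means tournaments. *Bernoulli* 25.

G. Lugosi and S. Mendelson (2019b). Near-optimal mean estimators with respect to general norms. *Probability Theory and Related Fields* 175.

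S. van de Geer (2007). On non-asymptotic bounds for estimation in generalized linear models with highly correlated design. *IMS Lecture Notes–Monograph Series* 55. arXiv:0709.0844.
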